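# Peak Age as a Proxy for the Age of Information in the FCFS Geo/G/1 Queue: Sharp Worst-Case Bounds for Non-linear Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the peak age of information (PAoI) can stand in for the age of information (AoI) in a discrete time first-come-first-served (FCFS) queue with Bernoulli arrivals. We first allow any service time distribution and any non-decreasing cost of age with values in $[0,1]$, such as the indicator of a threshold violation. If the time average cost is at most $\epsilon$, the worst-case average peak cost is asymptotic to $(81/4)^{2/3}\epsilon^{2/3}/\ln^2(1/\epsilon)$ as $\epsilon\to0$. Next, we choose the arrival probability that minimizes the peak cost. If some arrival probability gives a time average cost of at most $\epsilon$, this choice gives $\Theta(\epsilon^{5/6}/\ln^2(1/\epsilon))$ in the worst case. Both lower bounds come from service times with two values. We then give two settings in which the loss is a bounded factor. The first consists of costs that are power series with non-negative coefficients. The second is geometric service with any non-decreasing cost, where we find the exact factor and show that it is below $3/(2\sqrt2)\approx1.061$.

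**Index terms:** Age of information, peak age, discrete time queues, non-linear age functions, violation probability.

## I. Introduction

A destination that monitors a remote source needs recent information. The age of information (AoI) measures this need by the time since the newest delivered update was generated [2]. The peak age of information (PAoI) records the age only just before each delivery [3]. It is usually easier to analyze, and so it is often used in place of the AoI. In [4], update rates in M/G/1 systems are selected by minimizing the PAoI. In [5], PAoI violation probabilities are the design criterion for short-packet links.

The stationary distributions of the two metrics are linked. In [6], Inoue et al. express the AoI distribution through those of the PAoI and the system time in continuous time. In [1], Kosta, Pappas, Ephremides, and Angelakis obtain the discrete time counterpart. For the means, the PAoI is known to dominate the AoI in the first-come-first-served (FCFS) queue with Poisson or Bernoulli arrivals [6, Corollary 22], [7]. The update rate has also been optimized directly, for the AoI violation probability under periodic arrivals in [8] and for the mean AoI under unknown statistics in [9].

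Non-linear functions of the age describe how much an application suffers from stale data [10], [11]. Their values at the AoI and at the PAoI are called the cost of update delay (CoUD) and the peak cost of update delay (PCoUD).

For the FCFS Geo/Geo/1 queue with service probability $\mu$, the two behave differently in [1]. The arrival probability that minimizes the CoUD solves an equation that changes with the cost function. In contrast, $1-\sqrt{1-\mu}$ minimizes the PCoUD for every non-negative increasing polynomial cost [1, Proposition 1]. The numerical results of [1] also show the PCoUD lying above the CoUD for the linear cost.

These findings suggest designing the system for the PCoUD alone, which raises two questions. How conservative can a guarantee based on the PCoUD be? How much can be gained by optimizing the CoUD instead? We know of no earlier sharp answer to either question for general non-linear costs.

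### A. Contributions

We answer both questions for the FCFS queue with Bernoulli arrivals and i.i.d. service times. For non-decreasing costs with values in $[0,1]$, we find the worst case over all service distributions as the CoUD level $\epsilon$ tends to zero.

- The PCoUD can be as large as $\epsilon^{2/3}$, up to a logarithmic factor, and no larger. We determine the logarithmic factor and the leading constant (Theorem 1).
- Minimizing the PCoUD can raise an achievable CoUD of $\epsilon$ to $\epsilon^{5/6}$, again up to a logarithmic factor. We determine the worst case up to a constant (Theorem 2).

Thus the loss factor is unbounded in both cases. It is at most $4.13$ for power series costs with non-negative coefficients (Proposition 1).

For geometric service, we find exactly how far the arrival probability of [1] can be improved upon over all non-decreasing costs. Its CoUD exceeds the optimum by less than $6.1\%$, whereas every other fixed arrival probability loses an unbounded factor (Theorem 3).

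Our starting points are the distributional formula of [1], [6] and classical identities for the waiting time [12], [13].

## II. The FCFS Geo/G/1 Queue

Time is slotted. In each slot the source generates an update with probability $\lambda$, and we write $a=1-\lambda$. The interarrival times satisfy $\Pr(Y>k)=a^k$ for $k\ge0$.

Updates join an infinite FCFS buffer. Their service times are i.i.d. positive integers with finite mean $m$, independent of the arrivals. We consider only stable arrival probabilities, $0<\lambda<1/m$, and work in steady state. Table I collects the notation.

| Symbol | Description |
|---|---|
| $Y,Y',Y_i$ | independent interarrival times |
| $S,S',S_i$ | independent service times |
| $W$, $T$ | waiting time and system time |
| $F_Y,F_W,F_T$ | distribution functions |
| $\Delta$, $A$ | stationary AoI and PAoI |
| $C$, $C_{peak}$ | average CoUD and PCoUD |
| $\ell$ | $\ln(1/\epsilon)$ |

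*TABLE I: Notation*

The age is recorded once per slot, just before a possible delivery. Between deliveries $n-1$ and $n$ it runs through $T_{n-1}+1,\dots,A_n$, where $A_n=\max(Y_n,T_{n-1})+S_n$. With this convention, [1, Theorem 2] reads

$$\Pr(\Delta=x)=\lambda\big[\Pr(T\le x-1)-\Pr(A\le x-1)\big].\tag{1}$$

A *cost function* is a non-decreasing $f_s:\{0,1,\dots\}\to[0,\infty)$ with $f_s(0)=0$. It is *normalized* if $f_s\le1$. The average CoUD per slot and the average PCoUD per update are

$$C(\lambda)=\mathbb E[f_s(\Delta)],\qquad C_{peak}(\lambda)=\mathbb E[f_s(A)].$$

The *indicator cost* $f_s(t)=\mathbb 1_{\{t>x\}}$ gives the two violation probabilities at threshold $x$.

### A. The Waiting Time

From now on, distinct random variables combined in one expression are independent. Lindley's recursion [12] gives

$$T\overset{d}{=}W+S,\qquad W\overset{d}{=}(T-Y)^+\overset{d}{=}\sup_{k\ge0}\sum_{i=1}^k(S_i-Y_i).\tag{2}$$

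Restarting this random walk when it first reaches level $i$ or higher shows that

$$\Pr(W\ge i+j)\ge\Pr(W\ge i)\Pr(W\ge j),\qquad i,j\ge0.\tag{3}$$

Put $\gamma=\lambda/(1-\lambda)$ and $\nu=\gamma(m-1)<1$. The Pollaczek–Khinchine formula (see, e.g., [7, eq. (37)]) states that

$$\mathbb E[z^W]=\frac{(1-\lambda m)(1-z)}{1-z-\lambda(1-\mathbb E[z^S])}=\frac{1-\nu}{1-\gamma\sum_{h\ge1}\Pr(S>h)z^h}.$$

Hence $W=0$ if $m=1$. Otherwise $W$ is a geometric sum of i.i.d. *heights*:

$$W\overset{d}{=}H_1+\dots+H_N,\qquad\Pr(N\ge n)=\nu^n,\qquad\nu\Pr(H=h)=\gamma\Pr(S>h),\quad h\ge1.\tag{4}$$

The law of $H$ does not depend on $\lambda$. For $w\ge0$ we have $\Pr(W>w)=\mathbb E[\nu^{\tau}]$, where $\tau\le w+1$ is the first $n$ with $H_1+\dots+H_n>w$. It follows that $\Pr(W>w)$ is a smooth, non-decreasing, convex function of $\lambda\in[0,1/m)$ that vanishes at $\lambda=0$.

### B. The AoI and the PAoI

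The following lemma is a discrete time, probabilistic form of the transform formula in [6, Theorem 17(i)].

**Lemma 1.** *In every stable FCFS Geo/G/1 queue,*

$$\Delta\overset{d}{=}S+\max(Y,W+1),\qquad A\overset{d}{=}S+\max(Y,W+S').\tag{5}$$

*Consequently, every cost function satisfies*

$$C(\lambda)\le C_{peak}(\lambda)\le C(\lambda)/\lambda.\tag{6}$$

*Proof:* See Appendix A. ∎

By (6), the ordering observed in [1] holds for all costs and service distributions. A large ratio between the two metrics requires a small $\lambda$.

For a normalized cost we define

$$G(\lambda)=\mathbb E[f_s(S+Y)],\qquad Q(\lambda)=\mathbb E[f_s(S+W+1)],$$

$$B=\mathbb E[f_s(S+S')],\qquad I(\lambda)=\mathbb E[f_s(S+S'+W)]-B.$$

Then (5) gives

$$\max(G,Q)\le C\le G+Q,\qquad B+I\le C_{peak}\le G+B+I.\tag{7}$$

The function $G$ is non-increasing. By Section II-A, $Q$ and $I$ are non-decreasing, and $I$ is convex with $I(0)=0$.

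## III. Main Results for General Service Times

In this section and its proofs, asymptotic notation refers to $\epsilon\to0$. It is uniform in the service distribution, the arrival probability, and the normalized cost. We set

$$\kappa=(81/4)^{2/3}\approx7.43.$$

Both theorems rest on the following estimates.

**Lemma 2.** *If $f_s$ is normalized and $C(\lambda)\le\epsilon$, then*

$$B\le(\kappa+o(1))\frac{\epsilon^{2/3}}{\ell^2},\qquad I(\lambda)=O\Big(\frac{\epsilon^{5/6}}{\ell}\Big).$$

*Proof:* See Appendix B. ∎

### A. Performance Guarantees

Let $\Phi(\epsilon)$ be the supremum of $C_{peak}(\lambda)$ over all service distributions, stable $\lambda$, and normalized costs with $C(\lambda)\le\epsilon$.

**Theorem 1.** *For the FCFS Geo/G/1 queue, as $\epsilon\to0$,*

$$\Phi(\epsilon)=(\kappa+o(1))\frac{\epsilon^{2/3}}{\ln^2(1/\epsilon)}.$$

*The same holds if the supremum is restricted to indicator costs and service times with two values.*

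*Proof:* By (7), $C_{peak}\le\epsilon+B+I$, so Lemma 2 gives the upper bound. The lower bound is constructed in Section IV-A. ∎

### B. Optimal Arrival Probability

Consider all service distributions and normalized costs for which some stable $\lambda_0$ has $C(\lambda_0)\le\epsilon$. Let $\Psi(\epsilon)$ be the supremum of $C(\lambda_p)$ over these systems and over all minimizers $\lambda_p$ of $C_{peak}$ on $(0,1/m)$.

**Theorem 2.** *For the FCFS Geo/G/1 queue there are absolute constants $c_1,c_2>0$ such that, for all sufficiently small $\epsilon$,*

$$c_1\frac{\epsilon^{5/6}}{\ln^2(1/\epsilon)}\le\Psi(\epsilon)\le c_2\frac{\epsilon^{5/6}}{\ln^2(1/\epsilon)}.$$

*The lower bound holds with an indicator cost and a service time with two values, for every minimizer $\lambda_p$ of that system.*

*Proof:* See Appendix C for the upper bound and Section IV-B for the lower bound. ∎

*Remark.* Lemma 2 explains why the exponents differ. The term $B$, which determines $\Phi$, does not depend on $\lambda$. It makes the PCoUD pessimistic without moving its minimizer. The minimizer is moved by the smaller term $I(\lambda)$.

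## IV. Two Extremal Queues

In this section, asymptotic notation refers to an integer $L\to\infty$. For an indicator cost, (7) gives

$$C(\lambda)\le\Pr(S+Y>x)+\Pr(S+W\ge x).\tag{8}$$

### A. The Lower Bound in Theorem 1

Let $S=L$ with probability $p=1/L$, and $S=1$ otherwise. Take the threshold $x=2L-1$ and $\lambda=2\ln L/L$.

Two consecutive long services cause a PAoI violation, so $C_{peak}\ge L^{-2}$. On their own, however, they keep the age above the threshold for only one slot. We show that the AoI violation probability is governed by three long services.

The first term of (8) is at most $pa^{L-1}+a^{2L-2}=O(L^{-3})$. The second is at most $p\Pr(W\ge L-1)+\Pr(W\ge2L-2)$. In (4), $H$ is uniform on $\{1,\dots,L-1\}$ and $\nu\sim2\ln L/L$. Conditioning on $N$ gives

$$\Pr(W\ge L-1)\le\frac{\nu}{L-1}+\nu^2,$$

$$\Pr(W\ge2L-2)\le\frac{\nu^2}{(L-1)^2}+\nu^3\Pr(H_1+H_2+H_3\ge2L-2)+\nu^4.$$

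The last probability tends to $1/6$, the probability that three independent uniform variables on $[0,1]$ sum to at least $2$. Therefore

$$C(\lambda)\le\Big(\frac43+o(1)\Big)\frac{\ln^3L}{L^3}.$$

Fix $\eta>0$ and choose $L=\lceil(1+\eta)\kappa^{-1/2}\epsilon^{-1/3}\ell\rceil$. Then $\ln L\sim\ell/3$, and the last bound is asymptotic to $\epsilon/(1+\eta)^3$. Thus $C(\lambda)\le\epsilon$ for small $\epsilon$, while

$$C_{peak}(\lambda)\ge L^{-2}\sim\frac{\kappa}{(1+\eta)^2}\,\frac{\epsilon^{2/3}}{\ell^2}.$$

Letting $\eta\to0$ proves the lower bound. Since $C_{peak}\ge L^{-2}$ at every arrival probability, the gap remains when each metric is optimized separately.

### B. The Lower Bound in Theorem 2

Let $S=L$ with probability $p=1/(L^2\ln L)$, and $S=2$ otherwise. Take the threshold $x=2L$.

*1) A good arrival probability:* Let $\lambda_0=5\ln L/L$. The first term of (8) is at most $pa^L+a^{2L-2}=O(L^{-7})$. The second is at most $p\Pr(W\ge L)+\Pr(W\ge2L-2)$.

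Assign weight $\gamma$ to the height $1$, and weight $\gamma p$ to each *large* height $2,\dots,L-1$. By (4), $\Pr(W\ge w)$ is at most the sum, over all finite sequences of heights with total at least $w$, of the product of their weights. We have $\gamma\to0$ and $\gamma p=O(L^{-3})$. The large heights have total weight $\beta=\gamma p(L-2)=O(L^{-2})$.

A sequence with $k$ large heights and $i$ unit heights has $\binom{k+i}{k}$ possible patterns. For fixed $k_0$, the sequences with $k\ge k_0$ therefore have total weight

$$\sum_{k\ge k_0}\beta^k(1-\gamma)^{-k-1}=O(\beta^{k_0}).$$

Write each large height as $L-1-d$ with $d\ge0$. A total of at least $L$ requires $i\ge L$ if $k=0$, and $d\le i-1$ if $k=1$. Hence

$$\Pr(W\ge L)\le O(\gamma^L)+\gamma p\sum_{i\ge1}i(i+1)\gamma^i+O(\beta^2)=O(p\gamma^2+\beta^2).$$

A total of at least $2L-2$ requires $i\ge L-1$ if $k\le1$, and $d_1+d_2\le i$ if $k=2$. Hence

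$$\Pr(W\ge2L-2)\le O(L\gamma^{L-1})+(\gamma p)^2\sum_{i\ge0}\binom{i+2}{2}^2\gamma^i+O(\beta^3)=O(L^{-6}).$$

Together these estimates give $C(\lambda_0)\le c_0L^{-6}$ for large $L$, with an absolute constant $c_0$.

*2) The peak-optimal arrival probability:* Let $K=2L-S\in\{L,2L-2\}$. By (5),

$$C_{peak}(\lambda)=1-\mathbb E\big[(1-a^K)F_T(K)\big],\qquad G(\lambda)=\mathbb E[a^K].$$

The function $C_{peak}$ is smooth and less than $1$ on $(0,1/m)$, and it tends to $1$ at both ends. So it has a minimizer, and every minimizer $\lambda_p$ satisfies

$$\mathbb E\big[Ka^{K-1}F_T(K)\big]=\mathbb E\Big[(1-a^K)\Big(-\frac{\partial F_T(K)}{\partial\lambda}\Big)\Big].\tag{9}$$

Since $m\ge2$, we have $a\ge1/2$. The left side of (9) is thus at most $4L\,G(\lambda_p)$.

On the right side both values of $K$ contribute non-negative terms. Moreover,

$$1-F_T(L)=p\nu+(1-p)\Pr(W>L-2),$$

and $\partial\nu/\partial\lambda\ge m-1\ge1$. The right side of (9) is thus at least $p^2(1-a^L)$.

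If $a^L\le1/2$, it follows that $G(\lambda_p)\ge p^2/(8L)$. Otherwise $G(\lambda_p)\ge pa^L\ge p/2$. In both cases

$$C(\lambda_p)\ge G(\lambda_p)\ge\frac{1}{8L^5\ln^2L}.$$

Choosing $L=\lceil(c_0/\epsilon)^{1/6}\rceil$ proves the lower bound.

## V. Costs Represented as Power Series

The costs $\alpha t^n$ and $e^{\alpha t}-1$ treated in [1] cannot produce such gaps.

**Proposition 1.** *Let $f_s(t)=\sum_{n\ge1}\omega_nt^n$ be an everywhere convergent series with all $\omega_n\ge0$. In every stable FCFS Geo/G/1 queue, $C_{peak}(\lambda)\le4.13\,C(\lambda)$. Hence every minimizer $\lambda_p$ of $C_{peak}$ satisfies $C(\lambda_p)\le4.13\inf_\lambda C(\lambda)$.*

*Proof:* By (6) we may assume $\lambda\le1/4$. It suffices to treat $f_s(t)=t^n$ with $\mathbb E[\Delta^n]<\infty$.

By (1), $\Pr(A>x)=\Pr(T>x)+\Pr(\Delta=x+1)/\lambda$. We multiply by $(x+1)^n-x^n$ and sum over $x\ge0$. Since $T$ is stochastically smaller than $\Delta$ by (5), this gives

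$$\mathbb E[A^n]\le\mathbb E[\Delta^n]+\frac n\lambda\mathbb E[\Delta^{n-1}]\le\Big(1+\frac{n}{\lambda\,\mathbb E[\Delta^n]^{1/n}}\Big)\mathbb E[\Delta^n].$$

The variable $Y$, and hence $\Delta$, stochastically dominates an exponential variable of rate $\theta=-\ln(1-\lambda)$. So $\mathbb E[\Delta^n]^{1/n}\ge(n!)^{1/n}/\theta\ge n/(e\theta)$. The factor above is then at most

$$1+e\theta/\lambda\le1+4e\ln(4/3)<4.13.$$

The second claim follows from $C(\lambda_p)\le C_{peak}(\lambda_p)\le C_{peak}(\lambda)$. ∎

## VI. The FCFS Geo/Geo/1 Queue

We now return to the queue of [1]. Let $S$ be geometric with service probability $\mu\in(0,1)$, and put

$$r=\sqrt{1-\mu},\qquad\lambda^*=1-r,\qquad R(\mu)=\frac{2+r}{2\sqrt{1+r}}.$$

**Theorem 3.** *In the FCFS Geo/Geo/1 queue, for every cost function, bounded or not, and every $\lambda\in(0,\mu)$,*

$$C_{peak}(\lambda^*)\le C_{peak}(\lambda),\qquad C(\lambda^*)\le R(\mu)\,C(\lambda).$$

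*For each $\mu$, the factor $R(\mu)$ is the smallest possible, even for indicator costs. If $\lambda^*$ is replaced by any other arrival probability that does not depend on the cost, the second inequality fails for every finite factor.*

*Proof:* See Appendix D. ∎

The factor $R(\mu)$ increases to $3/(2\sqrt2)$ as $\mu\downarrow0$. For $\mu=0.9$, the value used in most plots of [1], it is about $1.0095$. In that system, tuning $\lambda$ to the cost function saves less than $1\%$, whatever the cost.

## VII. Final Remarks

We have measured the price of replacing the AoI by the PAoI in the FCFS Geo/G/1 queue. For normalized costs and a small target $\epsilon$, the worst-case exponent is $2/3$ when the PCoUD is used as a guarantee. It is $5/6$ when the PCoUD is used to select the arrival probability. The extremal systems combine rare long service times with a threshold near twice their length.

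The loss is a bounded factor for power series costs with non-negative coefficients, and for geometric service the loss from using $\lambda^*$ is a few percent at most. We have not determined the leading constant in Theorem 2 or the best constant in Proposition 1.

## Appendix A: Proof of Lemma 1

The formula for $A$ follows from $A_n=\max(Y_n,T_{n-1})+S_n$ and $T\overset{d}{=}W+S'$.

Both $T$ and $A$ contain an independent summand $S$. By (1), the probability mass function (pmf) of $\Delta$ is therefore the convolution of the pmf of $S$ with

$$d(x)=\lambda F_W(x-1)-\lambda(1-a^{x-1})F_T(x-1),\qquad x\ge1.$$

For $k\ge0$ we have $F_W(k)=\Pr(T\le k+Y)$. Conditioning on whether $Y=1$ gives

$$F_W(k)=\lambda F_T(k+1)+aF_W(k+1).$$

Using this with $k=x-2$ yields

$$d(x)=(1-a^x)F_W(x-1)-(1-a^{x-1})F_W(x-2)$$

for $x\ge2$. The same identity holds directly for $x=1$. So $d$ is the pmf of $\max(Y,W+1)$, which proves (5).

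For (6), realize the two variables as $S+\max(Y,(T-Y')^++1)$ and $S+\max(Y,T)$. Since $T\ge1$, the first never exceeds the second. They are equal on the event $Y'=1$, which has probability $\lambda$ and is independent of the second variable. ∎

## Appendix B: Proof of Lemma 2

In Steps 1–3 the cost is an indicator, so $\Pr(\Delta>x)\le\epsilon$. If $\lambda>\epsilon^{1/8}$, then (6) and (7) give $B+I\le\epsilon^{7/8}$, which suffices. We therefore assume $\lambda\le\epsilon^{1/8}\le1/2$.

Let $u=\lceil1/\lambda\rceil$. For any $\lambda\le1/2$ and integer $k\ge0$,

$$\Pr(Y\le u)\ge\tfrac12,\qquad\Pr(Y>ku)\ge8^{-k}.\tag{10}$$

Write $U_k=S_1+\dots+S_k$ and $B_k=\Pr(U_k>x)$, so that $B=B_2$. By (5) and (2), $\Delta$ stochastically dominates both $S+Y$ and $U_k-Y_1-\dots-Y_{k-1}$. With (10), this gives

$$\Pr(S>x-ku)\le8^k\epsilon,\tag{11}$$

$$\Pr(U_k>x+(k-1)u)\le2^{k-1}\epsilon.\tag{12}$$

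**Step 1: Reduction to two service times near $x/2$.** Fix $j\in\{2,\dots,7\}$ and put $p=\Pr(S>x/2-j^2u)$. We claim that

$$B_j\le\binom j2p^2+O(\epsilon^{3/4}).\tag{13}$$

Call a service time *long* if it exceeds $ju$, and let $q=\Pr(S>ju)$. By (12) with $k=j+1$, we have $B_jq\le2^j\epsilon$. This proves (13) if $q>\epsilon^{1/4}$.

Suppose $q\le\epsilon^{1/4}$. The event $U_j>x$ is covered by four cases.

1. At most one summand is long. Then some summand exceeds $x-j^2u$. By (11), this has probability $O(\epsilon)$.
2. At least three summands are long. This has probability $O(q^3)=O(\epsilon^{3/4})$.
3. Exactly two are long, and one of them exceeds $x/2+u$. By (12) with $k=2$, $\Pr(S>x/2+u)^2\le2\epsilon$. So this has probability $O(q\sqrt\epsilon)=O(\epsilon^{3/4})$.
4. Exactly two are long, and neither exceeds $x/2+u$. Their sum exceeds $x-(j-2)ju$, so both exceed $x/2-j^2u$. This has probability at most $\binom j2p^2$.

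Adding the four bounds proves (13).

**Step 2: The bound on $p$.** We show that

$$p\le(\sqrt\kappa+o(1))\,\epsilon^{1/3}/\ell.\tag{14}$$

Since $\kappa>1$, we may assume $p\ge\epsilon^{1/3}/\ell$. Put $y=\lambda x/2$. Using (10) and $a\ge e^{-\lambda/(1-\lambda)}$,

$$\epsilon\ge\Pr(S+Y>x)\ge p\,a^{x/2+j^2u}\ge8^{-j^2}p\,e^{-y/(1-\lambda)}.$$

As $\lambda=o(1)$, this forces $y\ge(2/3-o(1))\ell$.

Let $M=\lfloor x/2\rfloor-j^2u$ and $J=3M-x$. Then $\lambda J=y-O(1)$, so $0\le J<M$ for small $\epsilon$.

There are $\binom{J+3}{3}\ge J^3/6$ triples of non-negative integers with $k_1+k_2+k_3\le J$. For each of them, the heights $h_i=M-k_i$ lie in $[1,M]$ and sum to at least $x$. They also satisfy $\gamma\Pr(S>h_i)\ge\lambda p$. By (5) and (4),

$$\epsilon\ge\Pr(W\ge x)\ge\nu^3\Pr(H_1+H_2+H_3\ge x)\ge\frac{(p\lambda J)^3}{6}\ge\Big(\frac4{81}-o(1)\Big)p^3\ell^3.$$

This proves (14). Combining (13) and (14) for $j=2$ and $j=7$ gives

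$$B_2\le(\kappa+o(1))\frac{\epsilon^{2/3}}{\ell^2},\qquad B_7=O\Big(\frac{\epsilon^{2/3}}{\ell^2}\Big).\tag{15}$$

**Step 3: The bound on $I$.** We use an identity of Takács type [13], which we derive in the form needed.

Let $Z_t$ be the total service time of the updates generated in slots $1,\dots,t$, minus $t$. By (2), $\sup_{t\ge0}Z_t$ has the law of $W$. The walk $Z_t$ tends to $-\infty$ and decreases by at most one per slot. Hence, for any integer $w$, it almost surely visits $w$ if and only if its supremum is at least $w$.

Let $\Gamma\in[1,\infty)$ be its expected number of visits to $0$, and let $b(n,t)=\binom tn\lambda^na^{t-n}$. The strong Markov property gives

$$\Gamma\Pr(W\ge w)=\sum_{t\ge0}\Pr(Z_t=w)=\sum_{0\le n\le t}b(n,t)\Pr(U_n=w+t).$$

We add two independent service times to $W$, and then one. In the second case we drop the terms with $n=0$ and shift both indices. This gives

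$$B_2+I=\Pr(S+S'+W\ge x+1)=\frac1\Gamma\sum_{0\le n\le t}b(n,t)\Pr(U_{n+2}=x+1+t),\tag{16}$$

$$\epsilon\ge\Pr(S+W\ge x)\ge\frac1\Gamma\sum_{0\le n\le t}b(n+1,t+1)\Pr(U_{n+2}=x+1+t).\tag{17}$$

The two sums can be compared term by term, because

$$b(n+1,t+1)=\frac{\lambda(t+1)}{n+1}\,b(n,t).$$

Let $\eta=\epsilon^{1/6}\ell$. By (17), the terms of (16) with $\lambda(t+1)\ge\eta(n+1)$ contribute at most $\epsilon/\eta$. In every other term,

$$b(n,t)\le\frac{\eta^n(n+1)^n}{n!}\le(e\eta)^n.$$

Summing over $t$ and using $\Gamma\ge1$, we obtain

$$B_2+I\le\frac\epsilon\eta+\sum_{n\ge0}(e\eta)^nB_{n+2}.$$

The term $n=0$ cancels $B_2$. We use $B_{n+2}\le B_7$ for $1\le n\le5$, and $B_{n+2}\le1$ for $n\ge6$. By (15),

$$I\le\frac\epsilon\eta+O(\eta B_7)+O(\eta^6)=O\Big(\frac{\epsilon^{5/6}}{\ell}\Big).$$

**Step 4: Normalized costs.** Every normalized cost can be written as

$$f_s(t)=\Pr(X<t),\tag{18}$$

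where $X$ is an independent random threshold with values in $\{0,1,\dots,\infty\}$. Thus $C$, $B$, and $I$ are the averages over $X$ of their values for indicator costs. Let $\epsilon_x=\Pr(\Delta>x)$, so that $\mathbb E[\epsilon_X]\le\epsilon$. The value $X=\infty$ contributes zero to all three averages.

Let $\varphi(v)=v^{2/3}/\ln^2(1/v)$, with $\varphi(0)=0$, and fix $\kappa'>\kappa$. Choose $v_0>0$ so small that $\varphi$ is increasing and concave on $[0,v_0]$, and that $\Pr(S+S'>x)\le\kappa'\varphi(\epsilon_x)$ whenever $\epsilon_x\le v_0$. For $\epsilon\le v_0$, the inequalities of Jensen and Markov give

$$B\le\kappa'\,\mathbb E\big[\varphi(\epsilon_X\mathbb 1_{\{\epsilon_X\le v_0\}})\big]+\Pr(\epsilon_X>v_0)\le\kappa'\varphi(\epsilon)+\epsilon/v_0.$$

Since $\epsilon=o(\varphi(\epsilon))$ and $\kappa'>\kappa$ is arbitrary, the bound on $B$ follows. The same argument with $v^{5/6}/\ln(1/v)$ in place of $\varphi$ gives the bound on $I$. ∎

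## Appendix C: Proof of the Upper Bound in Theorem 2

Let $C(\lambda_0)\le\epsilon$, and let $\lambda_p$ minimize $C_{peak}$. If $\lambda_0>1/16$, then (6) gives

$$C(\lambda_p)\le C_{peak}(\lambda_p)\le C_{peak}(\lambda_0)\le16\epsilon.$$

We therefore assume $\lambda_0\le1/16$ and put $u=\lceil1/\lambda_0\rceil$.

With $X$ as in (18), let $K=(X-S)^+$. Using a superscript for the arrival probability, and setting $(1-\lambda)^\infty=0$, we have

$$G(\lambda)=\mathbb E[(1-\lambda)^K],\qquad B+I(\lambda)=1-\mathbb E[F_T^\lambda(K)],\qquad C_{peak}(\lambda)=1-\mathbb E[F_Y^\lambda(K)F_T^\lambda(K)].$$

**Case 1: $\lambda_p\ge\lambda_0$.** Let $\lambda'=14\lambda_0/15$. Since $-\ln(1-\lambda_0)\le16\lambda_0/15$, we have

$$1-\lambda'\le e^{-\lambda'}\le(1-\lambda_0)^{7/8}.$$

Jensen's inequality then gives $G(\lambda')\le G(\lambda_0)^{7/8}\le\epsilon^{7/8}$. By (7), the optimality of $\lambda_p$, and the convexity of $I$,

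$$I(\lambda_p)\le I(\lambda')+\epsilon^{7/8}\le\tfrac{14}{15}I(\lambda_p)+\epsilon^{7/8}.$$

So $I(\lambda_p)\le15\epsilon^{7/8}$.

We next bound $Q(\lambda_p)$. Since $m<u$, Markov's inequality gives $\Pr(S'\le2u)\ge1/2$. If $S\le X-2u$, $S+W+1>X$, and $S'\le2u$, then $S+S'\le X<S+S'+W$. At $\lambda_p$, this last event has probability $I(\lambda_p)$. Also, (10) at $\lambda_0$ gives $\Pr(S>X-2u)\le64\,G(\lambda_0)$. Hence

$$Q(\lambda_p)\le64\epsilon+2I(\lambda_p).$$

Finally, $G(\lambda_p)\le G(\lambda_0)\le\epsilon$. By (7), $C(\lambda_p)=O(\epsilon^{7/8})$, which is smaller than the claimed bound.

**Case 2: $\lambda_p<\lambda_0$.** Now $Q(\lambda_p)\le Q(\lambda_0)\le\epsilon$, so it suffices to bound $G(\lambda_p)$. Define

$$\tilde G(\lambda)=\mathbb E\big[(1-\lambda)^KF_T^{\lambda_0}(K)\big].$$

We first compare $G$ with $\tilde G$. At $\lambda_0$, every $k$ with $F_T(k)<1/2$ satisfies

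$$\Pr(\max(Y,W+1)>k)\ge1/64.$$

For $k\le2u$ this follows from (10). For $k>2u$, (2) and (10) give $\Pr(W\ge k-u)\ge1/4$. Since $k-u>u$, (3) then gives $\Pr(W\ge k)\ge1/16$.

By (5), it follows that $\Pr(F_T^{\lambda_0}(K)<1/2)\le64\epsilon$. Therefore

$$G(\lambda_p)\le2\tilde G(\lambda_p)+64\epsilon.\tag{19}$$

If $\tilde G(\lambda_p)\le\epsilon^{7/8}$, we are done, so assume the opposite. Put $t=8/\ell$, which is less than $1$ for small $\epsilon$. Define $\lambda_1\in(\lambda_p,\lambda_0)$ by

$$1-\lambda_1=(1-\lambda_p)^{1-t}(1-\lambda_0)^t.$$

Hölder's inequality and $\tilde G(\lambda_0)\le\epsilon$ give

$$\tilde G(\lambda_1)\le\tilde G(\lambda_p)^{1-t}\epsilon^t\le\epsilon^{t/8}\,\tilde G(\lambda_p)=\tilde G(\lambda_p)/e.\tag{20}$$

Moreover, $\lambda_1-\lambda_p\le t\ln\frac{1-\lambda_p}{1-\lambda_0}\le2t(\lambda_0-\lambda_p)$. By the convexity of $I$,

$$I(\lambda_1)-I(\lambda_p)\le2t\,I(\lambda_0).\tag{21}$$

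We now use the optimality of $\lambda_p$. Recall that $F_Y^\lambda$ is non-decreasing and $F_T^\lambda$ is non-increasing in $\lambda$. With all distribution functions evaluated at $K$,

$$
\begin{aligned}
0&\le C_{peak}(\lambda_1)-C_{peak}(\lambda_p)\\
&=\mathbb E\big[F_Y^{\lambda_p}(F_T^{\lambda_p}-F_T^{\lambda_1})\big]-\mathbb E\big[(F_Y^{\lambda_1}-F_Y^{\lambda_p})F_T^{\lambda_1}\big]\\
&\le\big[I(\lambda_1)-I(\lambda_p)\big]-\big[\tilde G(\lambda_p)-\tilde G(\lambda_1)\big].
\end{aligned}
$$

By (20) and (21), $\tilde G(\lambda_p)\le32\,I(\lambda_0)/\ell$. Lemma 2, (19), and (7) now give $C(\lambda_p)=O(\epsilon^{5/6}/\ell^2)$. ∎

## Appendix D: Proof of Theorem 3

Let $\rho=(1-\mu)/(1-\lambda)$, so that $a\rho=r^2$. The system time satisfies $\Pr(T>x)=\rho^x$ [1, Appendix C]. Hence

$$\Pr(\max(Y,T)>x)=a^x+\rho^x-r^{2x}.$$

By the inequality of arithmetic and geometric means, this is smallest when $a=\rho=r$. This proves the first inequality.

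By (2), $\Pr(W\ge x)=\mathbb E[\rho^{x-1+Y}]=(\lambda/\mu)\rho^x$ for $x\ge1$. So $D=\max(Y,W+1)$ satisfies

$$\Pr(D>x)=a^x+\frac\lambda\mu(\rho^x-r^{2x}),\qquad x\ge0.\tag{22}$$

Since $\Delta\overset{d}{=}S+D$ and $R(\mu)\ge1$, it suffices to prove the second inequality for the tail of $D$ at each $x\ge1$.

Put $c=1/(1+r)$, $w=r^x$, $g=r/a\in(r,1/r)$, and $\zeta=g^x$. Then $R(\mu)=(1+c)/(2\sqrt c)$, and (22) becomes

$$\frac{\Pr(D>x)}{w}=\frac1\zeta+c(\zeta-w)+E,\qquad E=\frac{r(1-1/g)(\zeta-w)}{1-r^2}.$$

At $\lambda^*$ we have $g=1$, and the right side equals $1+c-cw$.

**Case 1: $g\le1$.** Here $0\le\zeta-w\le x(1-r)$ and $x(1/g-1)\le1/\zeta-1$. So $E\ge-(1-c)(1/\zeta-1)$, and

$$\frac{\Pr(D>x)}{w}\ge c\Big(\zeta+\frac1\zeta\Big)+1-c-cw\ge1+c-cw.$$

**Case 2: $g>1$.** Here $\zeta-w\ge1-r^x\ge xr^{x-1}(1-r)$ and $x(1-1/g)\ge1-1/\zeta$. So $E\ge cw(1-1/\zeta)$.

Let $h=1/\zeta+c\zeta-2\sqrt c\ge0$. Since $cw\le1$, we have $h\ge cwh$. Therefore

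$$\frac{\Pr(D>x)}{w}=2\sqrt c+h-cw+E\ge2\sqrt c+cw(c\zeta-2\sqrt c)\ge2\sqrt c-cw(2\sqrt c-c).$$

The inequality $2\sqrt c\le1+c$ implies $2\sqrt c-c\le2\sqrt c/(1+c)$. The last expression is therefore at least $(1+c-cw)/R(\mu)$. This completes the proof of the second inequality.

**Sharpness.** Let $\sigma=\mathbb E[r^{-S}]$, which is finite because $r>1-\mu$. At $\lambda^*$, (22) and Fatou's lemma give

$$\liminf_{x\to\infty}r^{-x}\Pr(\Delta>x)\ge(1+c)\sigma.$$

For every $\lambda$ and every integer $k$, we have $\Pr(D>k)\le a^k+(\lambda/\mu)\rho^k$. Thus

$$\Pr(\Delta>x)\le a^x\,\mathbb E[a^{-S}]+\frac\lambda\mu\,\rho^x\,\mathbb E[\rho^{-S}].\tag{23}$$

For large $x$, choose $\lambda$ so that $g=c^{-1/(2x)}$. Then $a^x=\sqrt c\,r^x$ and $\rho^x=r^x/\sqrt c$, while $a,\rho\to r$ and $\lambda/\mu\to c$. The right side of (23) is $(2\sqrt c\,\sigma+o(1))r^x$. No factor below $(1+c)/(2\sqrt c)=R(\mu)$ can therefore hold for all indicator costs.

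Finally, fix $\lambda\ne\lambda^*$, so that $\max(a,\rho)>r$. At this $\lambda$, (5) gives $\Pr(\Delta>x)\ge\max(a^x,(\lambda/\mu)\rho^x)$. At $\lambda^*$, (23) gives $\Pr(\Delta>x)=O(r^x)$. The ratio of the two is unbounded as $x\to\infty$. ∎
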